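# The Approximation Threshold of Veto-Consensus Multiple Kernel Learning with One Prototype

Claude

*Autonomous unpublished manuscript*

## Abstract

Veto-Consensus Multiple Kernel Learning (VCMKL) classifies by the minimum of $M$ kernel rules. It was introduced with a descent procedure claimed to approach the global optimum of its training objective. We show that the claim rests on a sign error, and we determine what guarantee can replace it in a basic case. In this case the rules share one margin, and the positive class is a single prototype whose loss weight is at least the total weight of the negative samples. When a solution is measured by its improvement over the best constant classifier, the optimal polynomial-time approximation ratio is

$$\frac{2}{\pi}\ln(M\ln M)+O(1),$$

unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold holds for kernel clustering with a separate kernel for each cluster, whereas a shared kernel admits a constant ratio. The lower bound is an NP-hardness result for linear kernels, and it also applies to the sign-corrected multi-$\nu$ dual of VCMKL. For unrestricted positive classes, no ratio depending only on $M$ is possible under the same complexity assumption.

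## 1 Introduction

Multiple kernel learning is usually convex when kernels are combined linearly. Non-linear combinations are harder to train. The VCMKL model of Zhou, Hu, and Spanos (2016) is one such combination. Each of $M$ rules has its own kernel, and a sample is rejected as soon as one rule vetoes it. Training must therefore decide which rule is responsible for each negative sample.

The main algorithmic claim of that work (its Theorem 4) is that the Parametric Dual Descent Procedure (PDDP) comes within $\epsilon$ of the global optimum in $O(1/\epsilon^2)$ iterations. PDDP minimizes a convex function of the hidden assignment. As Section 3 explains, training requires *maximizing* that function. This reopens the question of how well VCMKL can be trained.

There are two sources of difficulty. A complicated positive class already rules out any useful ratio with two rules and one kernel (Proposition 2). The other source is specific to VCMKL: different kernels compete for the same negative samples. To isolate it, we let the positive class be one prototype and give the rules a common margin. Write

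$$\Lambda_M\triangleq\frac2\pi\ln(M\ln M).$$

In this setting, with the prototype weighted at least as heavily as all negative samples together, we study the improvement over the best constant classifier. Firstly, we give a randomized algorithm with ratio $\Lambda_M+O(1)$ (Theorem 1). Then we prove that ratio $\Lambda_M-12$ is NP-hard for every sufficiently large fixed $M$ (Theorem 2). The bounds agree in both the $\ln M$ term and the $\ln\ln M$ term. The loss is caused by the variety of kernels: with $r<M$ distinct kernels, the algorithm has ratio $\Lambda_{r+1}+O(1)$, however many rules there are.

## 2 Related Work

With linear kernels, VCMKL learns a convex polytope, as in (Kantchelian et al. 2014). Exact polyhedral separation is NP-hard (Megiddo 1988), but that result does not determine an approximation ratio for the training objective.

The closest approximation results concern a single positive semidefinite matrix. Its quadratic form can be maximized over sign vectors within $\pi/2$ (Rietz 1974; Nesterov 1998), and any better constant is NP-hard (Briët, Regev, and Saket 2017). For clustering with one kernel and $M\ge3$ clusters, Khot and Naor (2009) obtained the ratio $\frac{8\pi}{9}(1-\frac1M)$ for centered kernels and a constant ratio in general. They proved the former optimal under the Unique Games and propeller conjectures, for which proofs appeared in 2026; see (OpenAI 2026; Heilman 2026). With a separate kernel for each cluster, these results give constant hardness and, by using the best single kernel, an $O(M)$ approximation. We know of no earlier bounds that close this gap.

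Our reduction uses the smooth Label Cover framework of Guruswami et al. (2016), and its decoding step follows Briët, Regev, and Saket (2017). Representing a norm by the expected maximum of randomly scaled coordinates is also an established idea (Kwapień and Schütt 1985; Gordon et al. 2002), used in algorithms through max-stability (Andoni 2017). The new ingredients here are the rounding distribution of Lemma 1 and the matching test distribution of Lemma 2.

## 3 Problem Formulation

### 3.1 The Classifier and the Multi-ν Objective

Let $\{x_i,y_i\}$ be $l$ labeled samples, with nonempty index sets $I^+,I^-$ and $n=|I^-|$. Kernel $\kappa_m$ has feature map $\phi_m$, and the classifier is

$$g(x)=\min_{1\le m\le M}f_m(x),\qquad f_m(x)=\langle w_m,\phi_m(x)\rangle+b_m .$$

Throughout, $M\ge2$. For $\gamma\in(0,1)$ put $c_+=\gamma/l$ and $c_-=(1-\gamma)/l$. Given $\nu_m>0$, the original objective is to minimize

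$$\frac12\sum_m\|w_m\|^2-\sum_m\nu_m\rho_m+c_+\sum_{i\in I^+}\max_m[\rho_m-f_m(x_i)]_++c_-\sum_{i\in I^-}\min_m[\rho_m+f_m(x_i)]_+\tag{OPT1}$$

over $w_m,b_m$ and $\rho_m\ge0$. Each minimum in the last term is then replaced by an average with weights $\lambda_i$ in the probability simplex. PDDP minimizes over $\lambda$ the convex function

$$\mathcal J_d(\lambda)=\min_{\alpha\ge0}\ \frac12\sum_m\Big\|\sum_i\alpha_{im}y_i\phi_m(x_i)\Big\|^2,\tag{Dual}$$

where $\alpha$ is subject to

$$\alpha_{im}\le c_-\lambda_{im}\ \ (i\in I^-),\quad \sum_m\alpha_{im}\le c_+\ \ (i\in I^+),\quad \sum_i\alpha_{im}\ge\nu_m,\quad\sum_i\alpha_{im}y_i=0 .$$

We call $\lambda$ feasible if such an $\alpha$ exists.

**Proposition 1.** *OPT1 is unbounded below. For every feasible $\lambda$, the optimal value of its $\lambda$-weighted version is $-\mathcal J_d(\lambda)$.*

Hence a minimizer of $\mathcal J_d$ is a *worst* feasible assignment. For example, take one positive sample at $0\in\mathbb R$, negative samples at $\pm1$, two linear kernels, $\gamma=2/3$ and $\nu_1=\nu_2=2/9$. The feasible $\lambda$ have rows $(t,1-t)$ and $(1-t,t)$, and $\mathcal J_d=(2t-1)^2/81$. Its minimizer gives $w_1=w_2=0$. Its maximizers give one rule for each negative sample.

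There are two natural repairs. One is to maximize $\mathcal J_d$ over feasible $\lambda$. The other is to tie the margins together. Our lower bound covers both, and our upper bound covers the second.

### 3.2 Tied Margin Learning Objective

Fix $\rho_1=\dots=\rho_M=\rho>0$. Up to an additive constant, OPT1 becomes

$$P(w,b)=\frac12\sum_m\|w_m\|^2+c_+\sum_{i\in I^+}[\rho-g(x_i)]_++c_-\sum_{i\in I^-}[\rho+g(x_i)]_+ .$$

We assume $c_+\ge nc_-$, that is, $\gamma\ge n/(n+1)$. When $|I^+|=1$, this includes the choice $\gamma=|I^-|/l$ used in the original experiments.

The biases can now be eliminated. If the largest positive hinge loss is $\Delta$, raising every $b_m$ by $\Delta$ saves at least $c_+\Delta$ and costs at most $nc_-\Delta$. Each bias can then be lowered as long as the positive losses remain zero. So an optimal choice is

$$b_m=\rho-\min_{i\in I^+}\langle w_m,\phi_m(x_i)\rangle.\tag{1}$$

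In particular, the best constant classifier has value $2\rho nc_-$.

**Definition 1.** *The **gain** of $w$ is $2\rho nc_--P(w,b)$, with $b$ given by (1). An algorithm has **ratio** $\Lambda$ if its expected gain is always at least $1/\Lambda$ times the optimal gain.*

The gain plays the role of $\mathcal J_d$, which likewise measures improvement over the trivial solution. The next result shows that the positive class has to be restricted.

**Proposition 2.** *For every fixed $M\ge2$ and $\epsilon\in(0,1)$, approximating the optimal gain within $n^{2-\epsilon}$ is NP-hard for unrestricted positive classes, even when all rules use the same linear kernel.*

From now on the positive class is one prototype $x_0$. Put $\psi_{im}=\phi_m(x_0)-\phi_m(x_i)$ and $h(z)=c_-\min\{2\rho,z\}$. By (1), training amounts to

$$\max_w\ \sum_{i\in I^-}h\Big(\max_m\langle w_m,\psi_{im}\rangle\Big)-\frac12\sum_m\|w_m\|^2.\tag{Gain}$$

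We also allow $\rho=\infty$, meaning $h(z)=c_-z$. In that case, optimizing $w$ for a fixed assignment shows that the optimum is $c_-^2/2$ times

$$\max_{S_1\sqcup\dots\sqcup S_M=I^-}\ \sum_{m=1}^M\ \sum_{i,j\in S_m}K_m(i,j),\qquad K_m(i,j)=\langle\psi_{im},\psi_{jm}\rangle.\tag{Clust}$$

The $K_m$ can be arbitrary positive semidefinite matrices. Thus Clust is kernel clustering with a separate kernel for each cluster. A solution $w$ yields a partition that is at least as good, by sending $i$ to a rule that maximizes $\langle w_m,\psi_{im}\rangle$.

## 4 Max-Stable Rounding Method

Replace $w_mw_m^T$ by a positive semidefinite matrix $W_m$ on the span of the $\psi_{im}$, and bound the maximum by the Euclidean norm. This gives the relaxation

$$\max_{W_m\succeq0}\ \sum_{i\in I^-}h\Big(\sqrt{\textstyle\sum_m\langle\psi_{im},W_m\psi_{im}\rangle}\Big)-\frac12\sum_m\operatorname{tr}W_m.\tag{SDP}$$

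Rounding must turn a Euclidean norm back into a maximum. Independent Fréchet variables do this exactly, but their second moment is infinite, and the regularizer charges for it. We imitate them by a Gaussian scale mixture.

Let $T^2=80+M\ln M$. Let $\tau$ have density $4\tau^{-3}$ on $[2,T]$, an atom of mass $1/4$ at $48$, an atom of mass $20/T^2$ at $T$, and its remaining mass at $0$. Then

$$\sigma^2\triangleq\mathbb E\tau^2=4\ln(T/2)+596 .$$

**Lemma 1.** *Let $X_1,\dots,X_M$ be independent copies of $\tau G$, where $G$ is a standard Gaussian independent of $\tau$. For $a\in\mathbb R_+^M$ and $z>0$, the variable $Z=\max_m a_m[X_m]_+$ satisfies*

$$\mathbb EZ\ge\sqrt\pi\,(1-T^{-2})^M\|a\|,\qquad \mathbb E[Z-z]_+\le 76\|a\|^2/z .$$

**Algorithm 1** Max-stable rounding

1. Solve SDP for $W_1,\dots,W_M$.
2. Set $\mu=\sqrt\pi(1-1/M)(1-T^{-2})^M$ and $\varepsilon=\mu/(\sigma^2+76)$.
3. Independently for each $m$, draw $\tau_m$ as above and $\tilde w_m\sim N(0,W_m)$. Set $w_m=\varepsilon\tau_m\tilde w_m$.
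4. Reset one uniformly chosen $w_m$ to zero. Return $w$ and the biases (1).

**Theorem 1.** *There is an absolute constant $C$ such that, for all $M\ge2$ and $\rho\in(0,\infty]$, Algorithm 1 runs in polynomial time and has ratio $\Lambda_M+C$ for Gain, and hence for Clust. If only $r<M$ kernels are distinct, ratio $\Lambda_{r+1}+C$ is achievable.*

The algorithm also handles an arbitrary positive class if its hinge loss is replaced by $c_+\sum_m\sum_{i\in I^+}(\rho-f_m(x_i))^2$. Indeed, $\rho-f_m(x)$ is linear in $(w_m,\rho-b_m)$, and the regularizer plus this loss is a positive definite quadratic form in those variables. The improvement over $f_m\equiv\rho$ therefore again has the form of Gain.

## 5 Matching Lower Bound

**Theorem 2.** *Fix $M$ with $\Lambda_M>13$. It is NP-hard to approximate any of the following within a factor $\Lambda_M-12$:*

1. *the optimum of Gain with $\rho=1$;*
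2. *the optimum of Clust;*
3. *the maximum of $\mathcal J_d$ over feasible $\lambda$, with $\nu_1=\dots=\nu_M$.*

*This holds with one positive sample, $\gamma=|I^-|/l$, and linear kernels on disjoint groups of features.*

In the hard instances, each negative sample carries a probability vector $p$ over the rules. The intended solution spreads its norm evenly over all rules. A solution with Gaussian-like scores must instead concentrate its norm to a degree that depends on $p$. We mix many degrees of sparsity, so that no single allocation of norm suits them all.

**Lemma 2.** *For $M\ge3$ there is a finite multiset $\mathcal P$ of rational probability vectors in $\mathbb R^M$ such that, for $p$ uniform in $\mathcal P$, the numbers*

$$d=\frac{\mathbb E(1-\|p\|^2)}{\sqrt M},\qquad s=\max_{\xi\ge0,\ \|\xi\|=1}\mathbb E\max_m\sqrt{p_m}\,\xi_m$$

*satisfy $2d^2/s^2>\Lambda_M-12$.*

This multiset defines a test on matrices $\beta\in\mathbb R^{M\times R}$ with rows $\beta_m$. Draw $p$ from $\mathcal P$, then draw $o_1,\dots,o_R$ independently from $p$, and set

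$$S_m=\sum_{j=1}^R\beta_m(j)\big(\mathbf 1\{o_j=m\}-p_m\big),\qquad\Theta(\beta)=\mathbb E\max_mS_m .$$

Write $\|\beta\|$ for the Frobenius norm.

**Lemma 3.**

1. *For every $\beta$, $\Theta(\beta)\le\|\beta\|$.*
2. *If all rows equal $e_j/\sqrt M$ for the same $j$, then $\Theta(\beta)=d$.*
3. *For every $\eta>0$ there is $\delta=\delta(M,\eta)>0$, independent of $R$, such that if $\|\beta\|\le1/\eta$ and all entries of $\beta$ lie in $[-\delta,\delta]$, then $\Theta(\beta)\le s\|\beta\|/\sqrt2+\eta$.*

Smooth Label Cover turns the gap between $d$ and $s/\sqrt2$ into NP-hardness. The quadratic regularizer then squares this gap.

## 6 Conclusion and Discussion

The global optimality guarantee claimed for PDDP does not hold. With tied margins and one sufficiently weighted prototype, the best guarantee for the gain that can replace it is the ratio $\frac2\pi\ln(M\ln M)+O(1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold governs clustering with one kernel per cluster.

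Two questions remain. (1) Our additive constants are large, so the result does not locate the threshold for small $M$. (2) For the corrected multi-$\nu$ dual we prove only the lower bound. Its constraints impose quotas on subgroup sizes, which may make it harder.

## 7 Appendix

### 7.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take all $w_m=0$, $b_1=\rho_1=0$, and $b_m=\rho_m=t$ for $m\ge2$. Both loss terms vanish, and the objective tends to $-\infty$ as $t\to\infty$.

For fixed $\lambda$, the problem is a feasible convex quadratic program. Let $\alpha_{im}$ be the multipliers of its margin constraints. Minimizing the Lagrangian gives $w_m=\sum_i\alpha_{im}y_i\phi_m(x_i)$, the constraints of Dual, and the value $-\frac12\sum_m\|w_m\|^2$. By strong duality the optimum is the maximum of this value, namely $-\mathcal J_d(\lambda)$. □

*Proof of Proposition 2.* Take a graph with $n$ vertices, at least one edge, and independence number $k$. Use $N$ coordinates: one per edge, and equally many common coordinates. For vertex $i$, let $s_i$ equal $1$ on the common coordinates, $\pm1$ on incident edges, and $0$ elsewhere. The two ends of each edge receive opposite signs.

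Put $\eta=1/(2N)$, $\rho=1$ and $\gamma=n/(n+1)$. The negative samples are $x_i=-s_i/\|s_i\|_1$, and the positive samples are $\pm(1-\eta)e_j$ for $j\le N$. By (1), $f_m(x_i)=1-z_i(w_m)$, where

$$z_i(w)=\frac{\langle w,s_i\rangle}{\|s_i\|_1}-(1-\eta)\|w\|_\infty\le\eta\|w\|_\infty .$$

If $z_i(w)>0$, then $w(j)s_i(j)>\|w\|_\infty/2$ throughout the support of $s_i$. So $\{i:z_i(w)>0\}$ is an independent set. If it is nonempty, the common coordinates give $\|w\|^2\ge N\|w\|_\infty^2/8$. Bounding the maximum over rules by the sum of positive parts, the gain is at most

$$M\max_{t\ge0}\big(c_-k\eta t-Nt^2/16\big)=4M(c_-k\eta)^2/N .$$

Conversely, choose a sign vector that agrees with the nonzero entries of $s_i$ for all $i$ in a maximum independent set. Let $w_1$ be $c_-k\eta/N$ times this vector, and let the other $w_m$ vanish. No score exceeds $2$, and the gain is at least $(c_-k\eta)^2/(2N)$.

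The optimal gain thus determines $k^2$ within a factor $8M$. The claim follows because approximating $k$ within $n^{1-\epsilon'}$ is NP-hard for every $\epsilon'\in(0,1)$ (Zuckerman 2007). □

### 7.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $k(t,z)=\mathbb E[tG-z]_+$ and $H(z)=\mathbb E[\tau G-z]_+$. Integrating first with $G$ fixed gives, for $z>0$,

$$\int_0^b4t^{-3}k(t,z)\,dt=\frac2z\,\mathbb E[G-z/b]_+^2,\qquad\int_0^\infty4t^{-3}k(t,z)\,dt=\frac1z.\tag{2}$$

Let $1/2\le z\le T$. We check that the two atoms of $\tau$ make up for the parts of the last integral outside $[2,T]$.

For $y\ge0$, the Gaussian tail at $y$ is at most $\sqrt{\pi/2}$ times the density at $y$. Integrating this twice gives $\mathbb E[G-y]_+^2\le3\,\mathbb E[G-y]_+$. Hence

$$\int_0^24t^{-3}k(t,z)\,dt\le12\,k(1,z/2)=6\,k(2,z)\le\tfrac14k(48,z).$$

Since $k(t,z)\le t/\sqrt{2\pi}$ and $k(1,1)>0.083$, we also have

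$$\int_T^\infty4t^{-3}k(t,z)\,dt\le\frac4{\sqrt{2\pi}\,T}\le\frac{20}{T}k(1,1)\le\frac{20}{T^2}k(T,z).$$

Therefore $H(z)\ge1/z$ on $[1/2,T]$. By monotonicity, $H\ge2$ on $[0,1/2]$.

Let $Y$ be Fréchet, with $\mathbb P(Y\le y)=e^{-1/y^2}$ for $y>0$. Then $\mathbb EY=\sqrt\pi$ and $\mathbb E[Y-z]_+\le\min\{\sqrt\pi,1/z\}$. Since $1/z\le z/T^2$ for $z\ge T$, we obtain $H(z)\ge\mathbb E[Y-z]_+-z/T^2$ for all $z\ge0$. Adding $z$ to both sides yields

$$\mathbb E\max\{\tau G,z\}\ge(1-T^{-2})\,\mathbb E\max\{Y,z\}.$$

Condition on the other coordinates and replace the $[X_m]_+$ one at a time by independent copies $Y_m$ of $Y$. Each replacement costs a factor of at most $1-T^{-2}$. Finally, $\max_ma_mY_m$ has the law of $\|a\|Y$, which proves the first claim.

For the second, $[x-z]_+\le[x]_+^2/(4z)$ gives $k(t,z)\le t^2/(8z)$. Using this for the atoms and (2) for the density, we get $H(z)\le1/z+596/(8z)\le76/z$. Thus

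$$\mathbb E[Z-z]_+\le\sum_{m:\,a_m>0}a_mH(z/a_m)\le76\|a\|^2/z.\qquad\square$$

*Proof of Theorem 1.* Fix $i$, and put $a_m^2=\langle\psi_{im},W_m\psi_{im}\rangle$. If $a=0$, the sample contributes zero before and after rounding, so assume $a\ne0$.

Because of step 4, $\max_m\langle w_m,\psi_{im}\rangle$ has the law of $\varepsilon Z$, where $Z$ is as in Lemma 1 for the vector $a$ with one random coordinate set to zero. Zeroing coordinate $m$ leaves norm at least $\|a\|-a_m^2/\|a\|$. Hence $\mathbb EZ\ge\mu\|a\|$.

By concavity and monotonicity, $h(t\|a\|)\ge\min\{1,t\}\,h(\|a\|)$ for $t\ge0$. Writing $\min\{1,t\}=t-[t-1]_+$ and applying both parts of Lemma 1,

$$\mathbb E\,h(\varepsilon Z)\ge(\varepsilon\mu-76\varepsilon^2)\,h(\|a\|)=\varepsilon^2\sigma^2h(\|a\|).$$

Also $\mathbb E\|w_m\|^2\le\varepsilon^2\sigma^2\operatorname{tr}W_m$. The expected gain is therefore at least $\varepsilon^2\sigma^2$ times the SDP objective at $W$.

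We have $M/T^2\le\min\{1/\ln M,\,1/5\}$ and $\sigma^2=2\ln(M\ln M)+O(1)$. So the ratio is at most

$$\frac{(\sigma^2+76)^2}{\sigma^2\mu^2}=\frac{\sigma^2+O(1)}{\pi}\Big(1+O\Big(\frac1{\ln M}\Big)\Big)=\Lambda_M+O(1).$$

The argument holds for any feasible $W$, so it suffices to solve SDP to relative accuracy $1/M$.

With $r<M$ distinct kernels, adding together the matrices $W_m$ of equal kernels preserves the SDP objective. Run the algorithm on $r+1$ rules that include every kernel, and set the other $w_m$ to zero. □

### 7.3 Proof of Lemma 2

Put $L=\ln M$. We define a finite measure $\omega$ on vectors $a\in(0,1]^M$. Give $u\in[1/M,1]$ the weight $u^{-3/2}du$. Given $u$, let a set $A$ contain each index independently with probability $1-e^{-u}$. Independently, let $\chi=(1+L\mathcal E)^{-1/2}$, where $\mathcal E$ is exponential with mean one. Set

$$a_m=1\quad(m\in A),\qquad a_m=\chi\sqrt u\quad(m\notin A).$$

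The sets $A$ will produce the $\ln M$ term, and the small remaining entries the $\ln\ln M$ term.

**Step 1.** We show that every unit vector $\xi\ge0$ satisfies

$$\int\max_ma_m\xi_m\,d\omega\le\sqrt{\pi L}.\tag{3}$$

Let $B=\max_m\xi_m$ and $N(z)=\#\{m:\xi_m>z\}$, so that $\int_0^\infty2zN(z)\,dz=1$. The maximum in (3) is at most $z$ exactly when $A$ misses $\{m:\xi_m>z\}$ and $\chi\sqrt uB\le z$. Given $u$, it therefore exceeds $z$ with probability $1-e^{-x}$, where

$$x=uN(z)+\frac1L\big[uB^2/z^2-1\big]_+ .$$

With $y=u/(Lz^2)$, concavity gives

$$1-e^{-x}\le\big(1-(1+y)e^{-y}\big)+xe^{-y}.$$

We integrate this against $dz\,u^{-3/2}du$. The first term has $z$-integral $\frac12\sqrt{\pi u/L}$, so it contributes $\frac12\sqrt{\pi L}$.

For the part $uN(z)e^{-y}$, extend the range of $u$ to $[0,1]$ and substitute $u=z^2r^2$. The contribution is at most

$$\int_0^\infty2zN(z)\int_0^{1/z}e^{-r^2/L}\,dr\,dz .$$

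For the remaining part, substitute $z=\sqrt u/r$ and use $\int_{1/M}^1du/u=L$. The contribution is

$$\int_0^\infty[B^2-r^{-2}]_+\,e^{-r^2/L}\,dr=\int_0^B2z\int_{1/z}^\infty e^{-r^2/L}\,dr\,dz .$$

Since $N(z)\ge1$ for $z<B$, the last two contributions sum to at most $\int_0^\infty e^{-r^2/L}dr=\frac12\sqrt{\pi L}$. This proves (3).

**Step 2.** Put $Q=\|a\|^2$ and $p_m=a_m^2/Q$. We show that

$$D\triangleq\frac1{\sqrt M}\int\sqrt Q\,(1-\|p\|^2)\,d\omega\ \ge\ L+\tfrac12\ln L-\tfrac{17}2.\tag{4}$$

As $\|p\|^2\le\min\{1,1/Q\}$, the integrand is at least $\sqrt Q-\min\{Q^{1/2},Q^{-1/2}\}$. Given $u$ and $\chi$, the variable $Q$ is a sum of independent variables in $[0,1]$. Its variance is thus at most its mean, which is

$$\bar Q=M(1-e^{-u}+\chi^2ue^{-u})\ge Mue^{-u}(1+\chi^2).$$

The inequality $\sqrt x\ge(3x-x^2)/2$, applied to $Q/\bar Q$, gives $\mathbb E\sqrt Q\ge\bar Q^{1/2}-\frac12\bar Q^{-1/2}$. Splitting at $Q=\bar Q/2$ and using Chebyshev's inequality gives

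$$\mathbb E\min\{Q^{1/2},Q^{-1/2}\}\le\sqrt{2/\bar Q}+\min\{1,4/\bar Q\}\le(\sqrt2+2)\,\bar Q^{-1/2}.$$

So the conditional mean of the integrand is at least

$$\bar Q^{1/2}-4\bar Q^{-1/2}\ge\sqrt{Mu}\,(1-u/2)\sqrt{1+\chi^2}-\frac7{\sqrt{Mu}} .$$

Integrating over $u$ and $\chi$ yields $D\ge(L-\frac12)\,\mathbb E\sqrt{1+\chi^2}-7$. Moreover,

$$\mathbb E\chi^2\ge\int_0^1\frac{1-x}{1+Lx}\,dx\ge\frac{\ln L-1}L,\qquad\mathbb E\chi^4\le\int_0^\infty\frac{dx}{(1+Lx)^2}=\frac1L .$$

Using $1+\chi^2/2-\chi^4/8\le\sqrt{1+\chi^2}\le\sqrt2$, we obtain $D\ge L+\frac12\ln L-\frac58-\frac{\sqrt2}2-7$. This implies (4).

**Step 3.** Let $\Omega=\int\|a\|\,d\omega$, and give $p$ its law under the probability measure $\|a\|\,d\omega/\Omega$. For this law $d=D/\Omega$, and $s\le\sqrt{\pi L}/\Omega$ by (3). Hence

$$\frac{2d^2}{s^2}\ge\frac2\pi\cdot\frac{D^2}L\ge\frac2\pi(2D-L)\ge\Lambda_M-\frac{34}\pi>\Lambda_M-12 .$$

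The functions $p\mapsto\max_m\sqrt{p_m}\,\xi_m$ with $\|\xi\|=1$ are uniformly bounded and equicontinuous on the simplex. So $d$ and $s>0$ are continuous under weak convergence of the law of $p$. Uniform laws on finite rational multisets are dense, and a sufficiently close one preserves the strict inequality. □

### 7.4 Proof of Lemma 3

For part 1, $\Theta(\beta)\le(\sum_m\mathbb ES_m^2)^{1/2}\le\|\beta\|$. For part 2, $\max_mS_m=(1-p_{o_j})/\sqrt M$, whose mean is $d$.

For part 3, fix $p$. Let $r_j$ be the norm of column $j$ of $\beta$. The vector $S$ is a sum of $R$ independent centered vectors, of which the $j$th has norm at most $r_j$. Also $\sum_jr_j^3\le\sqrt M\delta/\eta^2$.

The function $K^{-1}\ln\sum_me^{Ky_m}$ exceeds $\max_my_m$ by an amount between $0$ and $(\ln M)/K$, and it has bounded third derivatives. Following Lindeberg, replace the summands one at a time by Gaussians of equal covariance and apply Taylor's theorem. If $\Gamma$ is the resulting Gaussian vector, then

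$$\mathbb E\max_mS_m\le\mathbb E\max_m\Gamma_m+\frac{\ln M}K+C(M,K)\sum_jr_j^3 .$$

Choose $K$ and then $\delta$ so that the error is at most $\eta$. The choice does not depend on $p$ or $R$.

The covariance of $\Gamma$ is $\operatorname{diag}(p_m\|\beta_m\|^2)$ minus the Gram matrix of the vectors $p_m\beta_m$. Add an independent centered Gaussian vector whose covariance is this Gram matrix. By Jensen's inequality the expected maximum does not decrease, so

$$\mathbb E\max_m\Gamma_m\le\mathbb E\max_m\sqrt{p_m}\,\xi_m,\qquad\xi_m=\|\beta_m\|\,[G_m]_+ ,$$

with independent standard Gaussians $G_m$. The law of $\xi$ does not depend on $p$. Averaging over $p$ therefore bounds the right side by $s\,\mathbb E\|\xi\|\le s\|\beta\|/\sqrt2$. □

### 7.5 Proof of Theorem 2

A Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[R]\to[k]$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[R]$ satisfies $e=vv'$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. We use the following result of Guruswami et al. (2016), in the form stated by Briët, Regev, and Saket (2017).

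**Lemma 4.** *Smooth Label Cover. For all $\zeta,\vartheta>0$ there are integers $R,k$ depending on $\zeta,\vartheta$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have these properties:*

- *For each $v$ and $j\ne j'$, at most a $\vartheta$ fraction of the edges at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$.*
- *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
- *Every set of $q|V|$ vertices spans at least $q^2|E|/2$ edges.*

**Parameters.** By Lemma 2, we can choose $\eta\in(0,1)$ with

$$\frac{d^2}{(s/\sqrt2+3\eta)^2}>\Lambda_M-12.\tag{5}$$

Take $\delta\le1$ from Lemma 3, and set in this order

$$q=\frac{\eta^2}M,\qquad\zeta=\frac{q^2(\delta\eta)^4}{64},\qquad t=t(\zeta),\qquad\vartheta=\frac{q^2}4\Big(\frac{\delta\eta}{4t}\Big)^4 .$$

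**Construction.** Let $U$ be the space of families $w=(w^v)_{v\in V}$, with $w^v\in\mathbb R^R$, such that

$$\sum_{j\in\pi_{ev}^{-1}(j_0)}w^v(j)=\sum_{j\in\pi_{ev'}^{-1}(j_0)}w^{v'}(j)\qquad\text{for all }e=vv'\text{ and }j_0\in[k].\tag{6}$$

Give $U$ the inner product $|V|^{-1}\sum_v\langle w^v,\tilde w^v\rangle$.

Create negative samples $i=(v,p,o)$ for $v\in V$, $p\in\mathcal P$ and $o\in[M]^R$, with integer multiplicities proportional to $\prod_jp_{o_j}$. For fixed $M$ this gives $n=O(|V|)$. Let $\psi_{im}\in U$ represent the functional

$$w\mapsto\sum_jw^v(j)\big(\mathbf 1\{o_j=m\}-p_m\big).$$

These vectors are rational and can be computed in polynomial time by orthogonal projection.

Set $x_0=0$ and $x_i=-(\psi_{i1},\dots,\psi_{iM})\in U^M$. Let $\phi_m$ select the $m$th block, and take $\gamma=n/(n+1)$. For $w_1,\dots,w_M\in U$, let $\beta^v$ be the matrix with rows $w_m^v$. By construction,

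$$\frac1n\sum_i\max_m\langle w_m,\psi_{im}\rangle=\mathbb E_v\Theta(\beta^v),\qquad\sum_m\|w_m\|^2=\mathbb E_v\|\beta^v\|^2.\tag{7}$$

**Completeness.** Suppose $\ell$ satisfies every edge. Put $r=nc_-d\le1$ and $w_m^v=r\,e_{\ell(v)}/\sqrt M$ for all $m$. These vectors satisfy (6), and no score exceeds $1$. By (7), Lemma 3 and the homogeneity of $\Theta$, the gain is $(nc_-d)^2/2$ for both $\rho=1$ and $\rho=\infty$.

**Soundness.** Suppose every labeling satisfies less than a $\zeta$ fraction of the edges. We claim that

$$\mathbb E_v\|\beta^v\|^2\le1\quad\Longrightarrow\quad\mathbb E_v\Theta(\beta^v)\le s/\sqrt2+3\eta.\tag{8}$$

By Lemma 3, vertices with $\|\beta^v\|>1/\eta$ contribute at most $\eta$ to the mean. Among the others, those with all entries in $[-\delta,\delta]$ contribute at most $s/\sqrt2+\eta$. Each remaining vertex has $\Theta(\beta^v)\le1/\eta$. So if (8) fails, more than $\eta^2|V|$ vertices remain.

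By the pigeonhole principle, there are then one rule $w=w_m$ and a set $V_1$ of at least $q|V|$ vertices on which $\|w^v\|\le1/\eta$ and $\|w^v\|_\infty>\delta$. For $v\in V_1$ define

$$A_v=\{j:|w^v(j)|\ge\delta/2\},\qquad A_v'=\{j:|w^v(j)|\ge\delta/(4t)\}.$$

Their sizes are at most $4/(\delta\eta)^2$ and $(4t/(\delta\eta))^2$, respectively.

By smoothness, $\pi_{ev}$ fails to be injective on $A_v'$ for at most a fraction $\vartheta|A_v'|^2/2\le q^2/8$ of the edges at $v$. This excludes at most $q^2|E|/4$ edges in total. Hence at least $q^2|E|/4$ edges $e=vv'$ inside $V_1$ have injectivity at both ends.

On such an edge, choose $j$ with $|w^v(j)|>\delta$ and put $j_0=\pi_{ev}(j)$. The other entries of this fiber lie outside $A_v'$, so the left side of (6) has magnitude at least $3\delta/4$. On the right side, entries outside $A_{v'}'$ contribute at most $\delta/4$ in magnitude, and at most one entry lies in $A_{v'}'$. That entry must therefore exist and belong to $A_{v'}$.

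Label each $v\in V_1$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Each of the edges above is satisfied with probability at least $(\delta\eta)^4/16$. The expected satisfied fraction is at least $\zeta$, a contradiction. This proves (8).

By (7), (8) and homogeneity, the gain for every $\rho$ is at most

$$\max_{r\ge0}\Big(nc_-(s/\sqrt2+3\eta)\,r-\frac{r^2}2\Big)=\frac{(nc_-)^2(s/\sqrt2+3\eta)^2}2 .$$

Comparing with the completeness value and using (5) proves parts 1 and 2.

**The multi-ν dual.** Add $(M-1)n$ negative samples located at $x_0$. For the enlarged sample take $\gamma=Mn/(Mn+1)$, so that $c_+=Mnc_-$, and take $\nu_m=2nc_-$.

The constraints of Dual give $\sum_{i\in I^-}\alpha_{im}\ge nc_-$ for each $m$, while $\sum_m\sum_{i\in I^-}\alpha_{im}\le Mnc_-$. So equality holds throughout. Thus $\lambda$ is feasible exactly when all its column sums equal $n$, and then $\alpha_{im}=c_-\lambda_{im}$ on $I^-$. Consequently

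$$\mathcal J_d(\lambda)=\frac{c_-^2}2\sum_m\Big\|\sum_{i\in I^-}\lambda_{im}\psi_{im}\Big\|^2 .$$

The added samples have $\psi_{im}=0$, and they can complete any assignment of the original $n$ samples to a feasible $\lambda$. By convexity, the maximum is attained at a partition of the original samples. It equals $c_-^2/2$ times the optimum of Clust, so part 3 follows from part 2. □
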